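\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bpr}{\noindent {\em Proof. }}
\newcommand{\epr}{\hfill$\Box$\par\medskip}

\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\xx{{\overline x}}
\def\conv{{\rm conv}}

\begin{document}

\title{\bf The Approximability of Shifted Optimization\\ with Individual Strategy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em shifted combinatorial optimization}, $n$ players choose feasible subsets of a
$d$-element set, and each element yields a profit that depends on how many players use it.
Kouteck\'y, Levin, Meesum and Onn obtained the approximation ratio $\Omega(1/\log n)$ when
all players share one independence system, given by a linear optimization oracle. They also
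proposed the generalization in which the players have individual systems. We determine its
approximability. For each fixed number $k\geq2$ of systems, the ratio $\Omega(d^{-(1-1/k)})$
is attainable in deterministic polynomial time, for all $n$ and all profits, and every
randomized algorithm with polynomially many oracle calls has ratio $O(d^{-(1-1/k)})$.
For succinctly described systems with polynomial time linear optimization, we show that
the ratio $d^{-1/4+\epsilon}$ is NP-hard to attain for two systems, and $d^{-1+\epsilon}$
for a number of systems depending only on $\epsilon$.

\vskip.2cm
\noindent {\bf Keywords:} independence system, congestion game, linear optimization oracle,
approximation algorithms, lower bounds, list decoding.
\end{abstract}

\section{Introduction}

Let $x\in\{0,1\}^{d\times n}$ be a matrix whose columns record the subsets of
$[d]:=\{1,\dots,d\}$ chosen by $n$ players. The {\em congestion} $m(i,x)$ is the number of
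ones in row $i$, and the {\em shift} $\xx$ is obtained by moving the ones of each row to
its left end. For $c\in\Z^{d\times n}$ we thus have
$c\xx=\sum_{i=1}^d\sum_{t=1}^{m(i,x)}c_{i,t}$. Writing $S^n$ for the matrices whose $n$ columns
all lie in $S$, we arrive at the following problem.

\vskip.2cm\noindent{\bf Shifted Combinatorial Optimization (SCO).}
For $S\subseteq\{0,1\}^d$ and $c\in\Z^{d\times n}$, maximize $c\xx$ over $x\in S^n$.

\vskip.2cm
Exact algorithms for special cases appear in \cite{GHKO,KOS,LO}. Approximation was taken up
by Kouteck\'y, Levin, Meesum and Onn \cite{KLMO}. In their setting $S$ is an
{\em independence system}, that is, a nonempty family closed under taking subsets (we identify
sets with their indicator vectors). It is accessed through a {\em linear optimization oracle},
which answers a query $w\in\Z^d$ with some $s\in S$ maximizing $ws$. They obtained the ratio
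$1-1/e$ when the rows of $c$ are nonincreasing, and the ratio
$(1-1/e)/(4\lceil\log_2n\rceil+8)$ for arbitrary $c$. Neither ratio depends on $d$.

SCO is the problem of optimizing welfare in a symmetric congestion game. In Section 6 of
\cite{KLMO} the authors propose the asymmetric version, where each player has its own
strategy set, and observe that solving it exactly is NP-hard for three matroids. We state this
version with the players grouped into {\em types} according to their strategy sets.

\vskip.2cm\noindent{\bf Generalized Shifting with $k$ Types.}
For independence systems $S_1,\dots,S_k\subseteq\{0,1\}^d$, positive integers $n_1,\dots,n_k$
with sum $n$, and $c\in\Z^{d\times n}$, solve
\begin{equation}\label{general}
\max\{c\xx\ :\ x\in S_1^{n_1}\times\cdots\times S_k^{n_k}\}\ .
\end{equation}

The case $k=1$ is SCO, and $k=n$ gives each player a separate system. We ask how much of
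the logarithmic guarantee of \cite{KLMO} remains for $k\geq2$, and answer this up to a constant
factor for every fixed $k$. Already for two players the best ratio is of order $1/\sqrt d$,
whereas two players with a common system admit the ratio $3/5$ by \cite{KLMO}.

All our negative results use the matrix $c$ whose last column is all ones and whose other
entries are zero. Then $c\xx$ is the size of the intersection of the columns of $x$. So,
whatever the $n_j$ are, \eqref{general} becomes the following basic problem.

\vskip.2cm\noindent{\bf Common Independent Set Problem (CIS).}
For independence systems $S_1,\dots,S_k\subseteq\{0,1\}^d$, find a largest member of
$S_1\cap\cdots\cap S_k$.

\vskip.2cm
Several special cases are well understood. For $k$ matroids the greedy algorithm solves CIS
with ratio $1/k$, and \cite{LST} gives hardness of the same order. For concave functions of
the congestion and explicitly listed sets, tight constant ratios are given in \cite{BFF}.
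The earlier result closest to ours is due to Bruggmann and Zenklusen \cite{BZ}. They proved that
polynomially many calls to a linear optimization oracle for an independence system yield
only the ratio $O(\log d/(\sqrt d\log\log d))$ for maximizing a monotone submodular function
over it. Intersecting a system with a matroid amounts to maximizing a rank function, so their
setting overlaps with ours for $k=2$, and the idea of a square root barrier for such oracles
is theirs. Our lower bound covers every $k$, has no logarithmic factor, holds for arbitrary
oracles, and is matched by an algorithm for the whole of \eqref{general}.

As in \cite{KLMO}, approximation ratios are at most $1$. A randomized algorithm must always
return a feasible solution, and its ratio refers to the expected value. Except where stated
otherwise, each $S_j$ is given by a linear optimization oracle. Logarithms are to base $2$.

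\vskip.2cm
Section \ref{oracle} contains the lower bounds, which need no complexity assumption.

\vskip.2cm\noindent{\bf Theorem \ref{polynomial}.}
For fixed $k\geq2$ and $a\geq1$, a randomized algorithm for CIS that makes at most $d^a$ oracle
calls has ratio $O(d^{-(1-1/k)})$.

\vskip.2cm
The bound remains true if the algorithm may ask any questions about the individual systems
(Theorem \ref{arbitrary}). So it would not help to be able to solve SCO exactly over each
$S_j$. Section \ref{algorithm} gives the matching algorithm.

\vskip.2cm\noindent{\bf Theorem \ref{upper} (special case).}
Generalized shifting with $k\geq2$ types, any $n$ and any $c$ has a deterministic polynomial
time algorithm with ratio $d^{-(1-1/k)}/(20k^5)$.

\vskip.2cm
Note that the factor $\log n$ of \cite{KLMO} is absent. We also find, for fixed $k$, the cost of
a better exponent: for $0\leq\gamma<1-1/k$ and inputs of size polynomial in $d$, the ratio
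$d^{-\gamma}$ takes $2^{d^{1-\gamma k/(k-1)+o(1)}}$ oracle calls (Corollary \ref{tradeoff}).
Section \ref{explicit} shows that a polynomial loss persists without oracles, although we do
not obtain the exact exponent there.

\vskip.2cm\noindent{\bf Theorem \ref{np}.}
Let $\epsilon>0$. For suitable classes of succinctly described systems with polynomial time
linear optimization, it is NP-hard to approximate CIS with ratio $d^{-1/4+\epsilon}$ for
$k=2$, and with ratio $d^{-1+\epsilon}$ for some constant $k=k(\epsilon)$.

\vskip.2cm
Section \ref{remarks} collects some comments and an open question.

\section{The oracle complexity of generalized shifting}\label{oracle}

A {\em $(k,\sigma,\tau)$-family} is a sequence $F_1,\dots,F_N$ of $\sigma$-element subsets
of $[d]$ in which any $k$ members with distinct indices have at most $\tau$ common elements.
The hard instances are obtained by dealing out the members of such a family among the $k$
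systems, and then giving one member to all of them.

\begin{lemma}\label{hiding}
If there is a $(k,\sigma,\tau)$-family with $N$ members, then a randomized algorithm for CIS
with $k$ systems over $[d]$ that makes at most $Q$ oracle calls has ratio at most
$\tau/\sigma+kQ/N$.
\end{lemma}
\bpr
Choose a coloring $\chi:[N]\to[k]$ and an index $u^*\in[N]$, uniformly and independently.
Let $S_j$ consist of $\emptyset$ and all subsets of the $F_u$ with $\chi(u)=j$. Let $S_j^*$
consist of $S_j$ and all subsets of $F_{u^*}$. The optimal value is at most $\tau$ for the
instance $(S_j)$, and it equals $\sigma$ for $(S_j^*)$.

Given $w$, the oracle of $S_j$ scans the indices $u$ in nonincreasing order of
$\sum_{i\in F_u}\max\{w_i,0\}$, breaking ties by index. It stops at the first $u$ with
$\chi(u)=j$ and returns $\{i\in F_u:w_i>0\}$. If there is no such $u$ it returns $\emptyset$.
The oracle of $S_j^*$ does the same, except that it also stops at $u^*$. These are valid
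linear optimization oracles.

Run the algorithm on $(S_j)$, and expose $\chi(u)$ only when $u$ is scanned for the first time.
Whatever happened before, a newly exposed index ends the current scan with probability
$1/k$. So each call exposes at most $k$ new indices in expectation, and the whole run exposes at
most $kQ$. The run is independent of $u^*$, so $u^*$ is scanned with probability at most $kQ/N$.
If it is not scanned, then the run on $(S_j^*)$ with the same random bits gets the same
answers and returns the same set, whose size is at most $\tau$. Hence the expected size of the
output on $(S_j^*)$ is at most $\tau+\sigma kQ/N$. This bound then holds for some fixed
$\chi$ and $u^*$.
\epr

For polynomially many random sets of the relevant size, $\tau$ grows with $d$. To keep it
constant we use graphs of random polynomials, a device from the constructions of extremal
graphs in \cite{BBK,Buk}. We need B\'ezout's inequality in the following form \cite{Hei}: over an
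algebraically closed field, the common zero set of $t$ polynomials of degree at most
$\Delta$, where $\Delta\geq1$, has at most $\Delta^t$ irreducible components.

\begin{lemma}\label{algebraic}
Let $k\geq2$, $\Delta\geq1$ and $N\geq1$ be integers, and let $q$ be a prime power with
$q^k\leq d$ and $k\Delta^kN^k<q^{\Delta+1}$. Then there is a
$(k,q^{k-1},\Delta^{k-1})$-family with $N$ members.
\end{lemma}
\bpr
Choose $g_1,\dots,g_N$ independently and uniformly among the polynomials over $\F_q$ in $k-1$
variables with total degree at most $\Delta$. Let $F_u\subseteq\F_q^k$ be the graph of $g_u$,
so $|F_u|=q^{k-1}$. Fix $k$ indices, say $1,\dots,k$. The points of $F_1\cap\cdots\cap F_k$
correspond to the common zeros in $\F_q^{k-1}$ of the polynomials $h_t:=g_t-g_k$,
$t\in[k-1]$, which are again independent and uniform. Let $V_t$ be the common zero set of
$h_1,\dots,h_t$ over the algebraic closure of $\F_q$, with $V_0$ the whole space.

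Condition on $h_1,\dots,h_{t-1}$, and let $W$ be an irreducible component of $V_{t-1}$ of
positive dimension. Some coordinate $X$ takes infinitely many values on $W$, so no nonzero
combination of $1,X,\dots,X^\Delta$ vanishes on $W$. Thus, among the possible $h_t$, those that
vanish on $W$ form an $\F_q$-subspace of codimension at least $\Delta+1$, and $h_t$ vanishes on
$W$ with probability at most $q^{-\Delta-1}$. There are at most $\Delta^{t-1}$ components $W$.

So, except with probability at most $k\Delta^kq^{-\Delta-1}$, no $h_t$ vanishes on a component of
$V_{t-1}$ of positive dimension. In that case $\dim V_t\leq k-1-t$ by induction on $t$. Then
$V_{k-1}$ is finite, and it has at most $\Delta^{k-1}$ points by B\'ezout's inequality. A union
bound over the at most $N^k$ choices of indices completes the proof.
\epr

\begin{theorem}\label{polynomial}
Fix integers $k\geq2$ and $a\geq1$, and put $C:=(2k^2(a+1))^{k-1}+1$. For all sufficiently
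large $d$, every randomized algorithm for CIS with $k$ systems over $[d]$ that makes at most
$d^a$ oracle calls has ratio at most $C\,d^{-(1-1/k)}$.
\end{theorem}
\bpr
Let $\Delta:=k^2(a+1)$ and $N:=kd^{a+1}$, and let $q$ be the power of two with
$d^{1/k}/2<q\leq d^{1/k}$. For large $d$ we have
$$q^{\Delta+1}\ >\ 2^{-\Delta-1}d^{k(a+1)+1/k}\ >\ k\Delta^kN^k\ .$$
By Lemmas \ref{algebraic} and \ref{hiding}, the ratio is at most
$(\Delta/q)^{k-1}+1/d\leq C\,d^{-(1-1/k)}$.
\epr

The logarithmic ratio of \cite{KLMO} improves when the {\em disjoint union problem}, of finding
a given number of disjoint members of $S$ with maximum total weight, can be solved exactly.
We show next that for $k\geq2$ no subroutine that deals with one system at a time can improve
the order of the ratio. We use a reduction from set disjointness, as Nisan \cite{Nis} did for
set packing.

\begin{theorem}\label{arbitrary}
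Fix integers $k\geq2$ and $a\geq1$. Suppose a randomized algorithm for CIS asks at most $d^a$
yes/no questions, each an arbitrary question about a single $S_j$. Then its ratio is
$O(d^{-(1-1/k)})$.
\end{theorem}
\bpr
We use the following result of \cite{BJKS}. Suppose $k$ parties hold sets
$A_1,\dots,A_k\subseteq[N]$, which are either pairwise disjoint, or have one common element and
are otherwise pairwise disjoint. A randomized protocol that distinguishes the two cases with
error at most $1/3$ must broadcast $\Omega(N/k^2)$ bits. For fixed $k$ the bound also holds
with shared random bits, which save only $O(\log N)$ bits of communication \cite{New}.

Take the $(k,\sigma,\tau)$-family from the proof of Theorem \ref{polynomial}, with $a+1$ in
place of $a$. It has $N=kd^{a+2}$ members, and $1/d\leq\tau/\sigma=O(d^{-(1-1/k)})$. Suppose
the algorithm has ratio at least $2\tau/\sigma$. Party $j$ forms the system $S_j$ consisting of
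$\emptyset$ and the subsets of the $F_u$ with $u\in A_j$. All parties simulate the algorithm with
shared random bits, and party $j$ broadcasts the answers to the questions about $S_j$.

If the $A_j$ are pairwise disjoint, then the output has size at most $\tau$. Otherwise its size
is at most $\sigma$ and has expectation at least $2\tau$, so it exceeds $\tau$ with probability
at least $\tau/\sigma\geq1/d$. Thus $2d$ independent runs distinguish the cases with error at most
$e^{-2}$. They use $2d^{a+1}=o(N)$ bits, which is impossible for large $d$.
\epr

For ratios well above $d^{-(1-1/k)}$, random families suffice and give an exponential bound.

\begin{theorem}\label{exponential}
Let $k\geq2$ and $R,Q\geq1$. If a randomized algorithm for CIS with $k$ systems over $[d]$ has
ratio at least $1/R$ and makes at most $Q$ oracle calls, then
$$\log(4kRQ)\ \geq\ \frac{d}{52\,k\,R^{k/(k-1)}}\ .$$
\end{theorem}
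\bpr
Let $q:=\lceil12R^{1/(k-1)}\rceil\leq13R^{1/(k-1)}$. If $q>d$, then the right side is less
than $1$ and the claim is trivial. Otherwise put
$$\sigma:=\lfloor d/q\rfloor\geq\frac d{2q}\ ,\qquad
\tau:=\frac{\sigma}{2R}\geq\frac{d}{52R^{k/(k-1)}}\ ,\qquad N:=\lfloor2^{\tau/k}\rfloor\ .$$
Take the graphs of $N$ independent uniform functions $[\sigma]\to[q]$. The number of points
common to $k$ given graphs is binomial with mean $\mu=\sigma q^{1-k}\leq\tau/6$. By the Chernoff
bound it is at least $\tau$ with probability at most $(e\mu/\tau)^\tau\leq2^{-\tau}$. Since
$\binom Nk2^{-\tau}<1$, there is a $(k,\sigma,\tau)$-family with $N$ members. Lemma \ref{hiding}
gives $1/R\leq1/(2R)+kQ/N$, and hence $4kRQ\geq2N\geq2^{\tau/k}$.
\epr

\section{Optimal approximation of generalized shifting}\label{algorithm}

Throughout this section $k\geq2$. We first apply the cleaning idea of \cite{KLMO}. Let
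$$f_i(t):=\max_{0\leq\ell\leq t}\,\sum_{u=1}^{\ell}c_{i,u}\ ,\qquad
f(x):=\sum_{i=1}^df_i(m(i,x))\ .$$
Each $f_i$ is nondecreasing with $f_i(0)=0$, and $c\xx\leq f(x)$. Deleting ones from a feasible
$x$ keeps it feasible, and deleting the right number from each row gives a solution with
objective value $f(x)$. So it suffices to maximize $f(x)$, which we call the {\em profit} of $x$.

The algorithm of \cite{KLMO} takes $r$ disjoint members of $S$ and repeats each of them about
$n/r$ times, for logarithmically many values of $r$. We do this for one of the types, and
let all players of each other type choose the same set. The main point is that the losses for
the different values of $r$ can be made to decrease geometrically, up to a term of lower order,
so that their sum has no logarithmic factor.

\subsection{The rounding procedure}

A {\em scale} is a pair $(g,r)$, where $g\in[k]$ and $r\leq d$ is a power of two (possibly $1$).
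Given a scale, define
$$\begin{array}{llll}
U_j:=S_j\ , & P_j:=\conv(S_j)\ , & b_j:=n_j & \mbox{for }j\neq g\ ,\\[2pt]
U_g:=\vee_rS_g\ , & P_g:=\left(r\cdot\conv(S_g)\right)\cap[0,1]^d\ , &
b_g:=\lfloor n_g/r\rfloor\ , &
\end{array}$$
where $\vee_rS_g$ is the family of unions of $r$ pairwise disjoint, possibly empty, members
of $S_g$. Members of $U_g$ will always come with such a decomposition. For $J\subseteq[k]$ put
$b(J):=\sum_{j\in J}b_j$. For a tuple $s=(s^j)_{j\in H}$ with $H\subseteq[k]$ and $s^j\in U_j$, put
$J(i,s):=\{j\in H:s^j_i=1\}$.

When $H=[k]$, such a tuple defines a feasible solution $x(s)$. All players of type $j\neq g$
choose $s^j$. Each of the $r$ parts of $s^g$ is chosen by $b_g$ players of type $g$, and the
remaining players of this type choose $\emptyset$. The congestion of $x(s)$ at $i$ is $b(J(i,s))$.

For nonempty $H\subseteq[k]$ and weights $w_{i,J}$, where $i\in[d]$ and $J\subseteq H$, consider
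the linear program
\begin{equation}\label{lp}
\max\Big\{\sum_{i,J}w_{i,J}\,y_{i,J}\ :\ y\geq0,\ \ \sum_Jy_{i,J}\leq1,\ \
\sum_{J\ni j}y_{i,J}\leq z^j_i,\ \ z^j\in P_j\quad(i\in[d],\ j\in H)\Big\}\ .
\end{equation}

\begin{lemma}\label{rounding}
Let $h:=|H|$, let the integers $w_{i,J}\in[0,\theta]$ be nondecreasing in $J$ under inclusion,
and let $V$ be the value of \eqref{lp}. In time polynomial in $2^h$ and the input size we can find
$s^j\in U_j$, $j\in H$, such that $B:=\sum_iw_{i,J(i,s)}$ satisfies
$$V\ \leq\ 2(h+1)\,p^{1-h}B+h\,p\,d\,\theta\qquad\mbox{for all }\ 0<p\leq1\ .$$
\end{lemma}
\bpr
Linear optimization and separation over rational polyhedra of known facet complexity are
polynomial time equivalent \cite{GLS}. So we can separate over each $\conv(S_j)$, hence over
each $P_j$, and hence find an optimal solution $(y,z)$ of \eqref{lp}.

Next, for any rational $v\geq0$ we can find $s^j\in U_j$ with $vs^j\geq vz^j$ if $j\neq g$, and with
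$vs^g\geq\frac12vz^g$ if $j=g$. The former takes one oracle call. For the latter, start with
$X=\emptyset$, and $r$ times add to $X$ a member of $S_g$ that is disjoint from $X$ and has maximum
weight. Since $z^g/r\in\conv(S_g)$ and $z^g\in[0,1]^d$, each step gains at least
$(vz^g-v(X))/r$. So at the end $v(X)\geq(1-(1-1/r)^r)\,vz^g\geq\frac12vz^g$.

Let $\mu_i:=\max_{J\subseteq H}w_{i,J}\prod_{j\in J}z^j_i$, and let $M_i$ be a set attaining this
maximum. With these sets fixed, the function
$\Phi(z):=\sum_iw_{i,M_i}\prod_{j\in M_i}z^j_i$ is affine in each $z^j$, with nonnegative
coefficients and constant term. Using the previous paragraph, replace the vectors $z^j$ by
members $s^j$ of $U_j$, one at a time. Only the step $j=g$ can decrease $\Phi$, and it loses at most
half. Since $w_{i,J}$ is nondecreasing in $J$, we get
$$B\ \geq\ \Phi(s)\ \geq\ \frac12\sum_i\mu_i\ .$$

Now fix $i$ and $p$. Call $J$ {\em thin} if $z^j_i<p$ for some $j\in J$, and {\em thick} otherwise.
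The constraints of \eqref{lp} show that the $y_{i,J}$ with $J$ thin sum to at most $hp$, so these
sets contribute at most $hp\theta$ to $V$. If $J$ is thick and $j\in J$, then
$w_{i,J}\,p^{h-1}z^j_i\leq\mu_i$. Hence the thick sets containing a given $j$ contribute at most
$p^{1-h}\mu_i$ in total. The empty set contributes at most $\mu_i$. Altogether
$\sum_Jw_{i,J}y_{i,J}\leq(h+1)p^{1-h}\mu_i+hp\theta$, and we sum over $i$.
\epr

\subsection{The algorithm}

The algorithm has an integer parameter $K\in[d]$, which the reader may take to be $1$.
Let $\Theta:=\{f_i(t):i\in[d],\ 0\leq t\leq n\}$, and note that $0\in\Theta$. We compute the following
candidate solutions and return one of largest profit.

\begin{enumerate}
\item
For each $I\subseteq[d]$ with $|I|=K$, take a best solution that uses only elements of $I$.
It is found as follows. One oracle call decides whether a given subset of $I$ belongs to $S_j$.
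Adding the players one by one, dynamic programming then lists all attainable congestion
vectors in $\{0,\dots,n\}^I$.
\item
For each scale $(g,r)$ and each $\theta\in\Theta$, apply Lemma \ref{rounding} with $H=[k]$ and
$$w_{i,J}:=\min\{f_i(b(J)),\theta\}\ .$$
The candidate is $x(s)$. Its profit is at least $B$.
\item
For each scale $(g,r)$ and all $\theta,\theta'\in\Theta$, apply Lemma \ref{rounding} with
$H=[k]\setminus\{g\}$ and
$$w_{i,J}:=\begin{cases}
\min\{f_i(b(J)+b_g),\theta\} & \mbox{if }\{i\}\in S_g\mbox{ and }f_i(b(J)+b_g)>\theta',\\
0 & \mbox{otherwise.}\end{cases}$$
Let $Z:=\{i:w_{i,J(i,s)}>0\}$, and extend $s$ by letting $s^g$ be any subset of $Z$ of size
$\min\{r,|Z|\}$. This set is a union of at most $r$ singletons from $S_g$, so it is in $U_g$. The
candidate is $x(s)$. If $|Z|\leq r$, then its profit is at least $B$. If $|Z|>r$, then at least $r$
elements each yield a profit greater than $\theta'$.
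\end{enumerate}

If $2^k>d$, we compute only the candidates of the first kind. So in all cases the running time is
$(2dn)^{O(K)}$ times a polynomial in the input size.

\subsection{The analysis}

Let $o$ be a solution of maximum profit $OPT$. We begin by distributing the elements used by
$o$ among the scales.

\begin{lemma}\label{classes}
The elements $i$ with $m(i,o)>0$ can be partitioned into classes $I(g,r)$, one for each scale, and
assigned sets $J_i\subseteq[k]$, so that the following hold for every scale $(g,r)$.
\begin{enumerate}
\item Each $i\in I(g,r)$ satisfies $g\in J_i$, $\{i\}\in S_g$ and $b(J_i)\geq m(i,o)$.
\item For every nonempty $H\subseteq[k]$, program \eqref{lp} has a feasible solution with
$y_{i,J_i\cap H}=\frac1{2k}$ for all $i\in I(g,r)$.
\end{enumerate}
\end{lemma}
\bpr
Let $m_{i,j}$ be the number of players of type $j$ that use $i$ in $o$. The vector
$\hat z^j:=(m_{i,j}/n_j)_{i\in[d]}$ lies in $\conv(S_j)$. For $i$ with $m(i,o)>0$ put
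$$J:=\{j:m_{i,j}\geq n_j/k\}\ ,\qquad\lambda:=\sum_{j\notin J}m_{i,j}\ .$$
If $\lambda=0$, then $J\neq\emptyset$, and we take any $g\in J$, with $r:=1$ and $J_i:=J$.
If $\lambda>0$, take $g\notin J$ with $m_{i,g}$ largest, so that $\lambda\leq km_{i,g}<n_g$.
Let $r$ be the largest power of two not exceeding $\min\{n_g/\lambda,d\}$, and let
$J_i:=J\cup\{g\}$. Then $b_g=\lfloor n_g/r\rfloor\geq\lambda$. In both cases we put $i$ in
$I(g,r)$, and Part 1 holds. Moreover,
\begin{equation}\label{dichotomy}
r>d/2\qquad\mbox{or}\qquad\hat z^g_i\geq\frac1{2kr}\ .
\end{equation}
This is clear if $\lambda=0$. If $\lambda>0$ and $2r\leq d$, then $2r>n_g/\lambda\geq n_g/(km_{i,g})$
by the choice of $r$.

For Part 2, set all other $y_{i,J}$ to zero. For $j\neq g$ take $z^j:=\hat z^j$, which is at least
$1/k$ at every $i\in I(g,r)$ with $j\in J_i$. Let $z^g$ be $\frac1{2k}$ times the indicator of
$I(g,r)$. We must check that $z^g/r\in\conv(S_g)$. If $r>d/2$, then the coordinates of $z^g/r$ sum
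to at most $1$, so it is a convex combination of $0$ and singletons from $S_g$. Otherwise
$0\leq z^g/r\leq\hat z^g$ by \eqref{dichotomy}, which suffices as $S_g$ is an independence system.
\epr

\begin{theorem}\label{upper}
There is a deterministic algorithm that, given $K\in[d]$ and an instance of generalized shifting
with $k\geq2$ types, finds a feasible $x$ with
$$c\xx\ \geq\ \frac{1}{20\,k^5\log(2K)}\left(\frac Kd\right)^{1-1/k}\cdot OPT\ ,$$
in time $(2dn)^{O(K)}$ times a polynomial in the input size. In particular, the ratio
$d^{-(1-1/k)}/(20k^5)$ is attainable in polynomial time, with $k$ and $n$ part of the input.
\end{theorem}
\bpr
Let $A$ be the largest profit of a candidate, let $D:=d/K$, and let $v_i:=f_i(m(i,o))\in\Theta$.
The restriction of $o$ to any $K$ elements is feasible. So, by the candidates of the first kind,
the $K$ largest $v_i$ sum to at most $A$. Hence $OPT\leq DA$. If $2^k>d$, then
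$D\leq2D^{1-1/k}$ and we are done. Assume now that $2^k\leq d$.

For $u\geq1$ let $\theta(u)$ be the largest member of $\Theta$ that is at most $A/u$. Set aside $K$
elements with the largest $v_i$. Every remaining element has $v_i\leq A/K$, and so
$v_i\leq\theta(K)$. Fix a scale $(g,r)$ and put $u:=\max\{r,K\}\leq d$. Call a remaining element of
$I(g,r)$ {\em light} if $v_i\leq\theta(u)$, and {\em heavy} otherwise.

Consider the candidate of the second kind for this scale and $\theta=\theta(u)$. It has $B\leq A$.
By Lemma \ref{classes}, each light $i$ has $w_{i,J_i}\geq v_i$, and the light $v_i$ sum to at
most $2kV$. Lemma \ref{rounding} with $h=k$ and $p=(u/d)^{1/k}$ gives
$V\leq(3k+2)A(d/u)^{1-1/k}$. Therefore
\begin{equation}\label{light}
\sum_{i\ {\rm light}}v_i\ \leq\ 8k^2A\,(d/u)^{1-1/k}\ .
\end{equation}

Heavy elements exist only if $u=r>K$. In that case consider the candidate of the third kind for
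this scale, $\theta=\theta(K)$ and $\theta'=\theta(r)$. Every member of $\Theta$ greater than
$\theta'$ is greater than $A/r$. So if $|Z|>r$, the profit of this candidate would exceed $A$,
which is impossible. Hence $|Z|\leq r$ and $B\leq A$. By Lemma \ref{classes}, each heavy $i$ has
$w_{i,J_i\setminus\{g\}}\geq v_i$, and the heavy $v_i$ sum to at most $2kV$. Lemma \ref{rounding}
with $h=k-1$ and $p=D^{-1/(k-1)}$ gives $V\leq(3k-1)AD^{1-1/(k-1)}$. Therefore
\begin{equation}\label{heavy}
\sum_{i\ {\rm heavy}}v_i\ \leq\ 8k^2A\,D^{1-1/(k-1)}\ .
\end{equation}

It remains to sum over the scales. At most $\log(2K)$ powers of two satisfy $r\leq K$, and each of
them has $d/u=D$. Since $1-1/k\geq1/2$, the powers of two $r>K$ satisfy
$$\sum_{r>K}(d/r)^{1-1/k}\ \leq\ D^{1-1/k}\sum_{t\geq0}2^{-t/2}\ \leq\ 4D^{1-1/k}\ .$$
At most $1+\log D$ powers of two satisfy $K<r\leq d$. With $X:=D^{1/(k(k-1))}\geq1$ we have
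$1+\log D=1+k(k-1)\log X\leq k^2X$, and hence
$$(1+\log D)\,D^{1-1/(k-1)}\ \leq\ k^2D^{1-1/k}\ .$$
Adding \eqref{light} and \eqref{heavy} over all $r$ and the $k$ values of $g$, and including the
elements set aside, we obtain
$$OPT\ \leq\ A+8k^3\left(\log(2K)+4+k^2\right)D^{1-1/k}A\ \leq\ 20k^5\log(2K)\,D^{1-1/k}A\ .$$
Cleaning the best candidate gives a feasible $x$ with $c\xx=A$.
\epr

By taking $K$ to be a large constant, the coefficient of $d^{-(1-1/k)}$ can be made as large as we
wish in polynomial time. So the constant $C$ in Theorem \ref{polynomial} has to depend on $a$.
Larger values of $K$ show that Theorem \ref{exponential} is also nearly tight.

\begin{corollary}\label{tradeoff}
Fix $k\geq2$ and $0\leq\gamma<1-1/k$, and put $\delta:=1-\gamma k/(k-1)$. For generalized shifting
with $k$ types and input size polynomial in $d$, the number of oracle calls that is necessary and
sufficient for the ratio $d^{-\gamma}$ is $2^{d^{\delta+o(1)}}$.
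\end{corollary}
\bpr
Necessity is Theorem \ref{exponential} with $R=d^\gamma$. For sufficiency, apply Theorem \ref{upper}
with $K:=\min\{d,\lceil(20k^5\log(2d))^2d^\delta\rceil\}$. If $K=d$, then the candidate of the first
kind is optimal. Otherwise the guarantee of the theorem is at least
$d^{(\delta-1)(1-1/k)}=d^{-\gamma}$.
\epr

\section{The complexity of succinctly described systems}\label{explicit}

We now replace the oracles by polynomial time algorithms. The large common independent set will
encode a satisfying assignment of a formula. We arrange that any weight vector for which this set
beats the obvious members of the system reveals the assignment through list decoding. List decodable
codes were used by Dobzinski and Vondr\'ak \cite{DV} to turn value oracle lower bounds for
submodular maximization into computational ones, and we adapt their idea to linear optimization.

Let $E:\{0,1\}^v\to\Sigma^\ell$ be a code over an alphabet of size $m$. Call it {\em $t$-decodable}
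if, in time polynomial in $v,\ell,m$, we can evaluate $E$ and, given a word in $\Sigma^\ell$, list all $y$
for which $E(y)$ agrees with the word in more than $t$ positions. The ground set is
$[\ell]\times\Sigma$, and its subsets $\{x\}\times\Sigma$ are called {\em blocks}. Let $\varphi$ be a
Boolean formula in $v$ variables, let $\tau\in[\ell]$, and let $\chi:[\ell]\to[m]$ be a coloring of the
blocks. Define $S(\varphi,\chi)$ to consist of all subsets of the following sets:
\begin{itemize}
\item the {\em plain sets}, each formed by all blocks of one color and at most $\tau$ further blocks;
\item the graphs $G_y:=\{(x,E(y)_x):x\in[\ell]\}$ of the assignments $y$ that satisfy $\varphi$.
\end{itemize}

\begin{lemma}\label{implement}
If $E$ is $(\tau+(\ell-\tau)/m)$-decodable, then linear optimization over $S(\varphi,\chi)$ can be done
in polynomial time, given $\varphi$, $\chi$ and $\tau$.
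\end{lemma}
\bpr
As the system is closed under subsets, we may assume $w\geq0$. A heaviest plain set is found by
trying each color and adding the heaviest other blocks. It suffices to list all $y$ for which $G_y$ is
heavier than every plain set, since we can then test which of them satisfy $\varphi$.

Number the blocks so that their total weights satisfy $W_1\geq\cdots\geq W_\ell$. If $W_\tau=0$, then
a plain set carries all the weight, so assume $W_\tau>0$. Define a probability distribution on $\Sigma$
for each $x$ by
$$\pi_x(u):=\frac{w(x,u)}{W_x}\quad(x\leq\tau)\ ,\qquad
\pi_x(u):=\frac{w(x,u)}{W_\tau}+\frac1m\Big(1-\frac{W_x}{W_\tau}\Big)\quad(x>\tau)\ .$$
By averaging over the colors, some plain set has weight at least
$\sum_{x\leq\tau}W_x+\frac1m\sum_{x>\tau}W_x$. Suppose $G_y$ is heavier, and put $e_x:=w(x,E(y)_x)$.
Then $\sum_{x>\tau}(e_x-W_x/m)>\sum_{x\leq\tau}(W_x-e_x)$, and so
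\begin{eqnarray*}
\sum_x\pi_x(E(y)_x)&=&\sum_{x\leq\tau}\frac{e_x}{W_x}+\sum_{x>\tau}\frac{e_x-W_x/m}{W_\tau}+\frac{\ell-\tau}m\\
&>&\sum_{x\leq\tau}\Big(\frac{e_x}{W_x}+\frac{W_x-e_x}{W_\tau}\Big)+\frac{\ell-\tau}m
\ \geq\ \tau+\frac{\ell-\tau}m\ .
\end{eqnarray*}
For each $x$, partition $[0,1)$ into half-open intervals of lengths $\pi_x(u)$, $u\in\Sigma$. A point
of $[0,1)$ selects one symbol for each $x$, and hence a word. At most $\ell m$ different words arise in
this way, and they do not depend on $y$. The sum above is the expected agreement of $E(y)$ with the word
of a uniform point. So $y$ is found when we decode all these words.
\epr

We rely on the theorem of Guruswami and Sudan \cite{GS}: given $M$ distinct points of $\F_q^2$, all
polynomials of degree at most $v$ whose graphs contain more than $\sqrt{vM}$ of them can be listed in
time polynomial in $M,v,q$. For $y\in\{0,1\}^v$ put $p_y(X):=\sum_{t=1}^vy_tX^{t-1}\in\F_q[X]$. The next
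lemma is the standard analysis of a concatenated code (compare \cite{STV}), with the parameters we need.

\begin{lemma}\label{code}
Let $2\leq m\leq q$ be powers of two, and let $0<\eta\leq1$ satisfy $\eta^4q\geq16v$. Then there is a
$(1/m+\eta)q^2$-decodable code $E:\{0,1\}^v\to\Sigma^{q^2}$ with $|\Sigma|=m$.
\end{lemma}
\bpr
Let $\Sigma:=\F_2^{\log m}$, and let $\psi:\F_q\to\Sigma$ be a surjective $\F_2$-linear map. The symbol
of $E(y)$ in position $(x,a)\in\F_q^2$ is $\psi(a\,p_y(x))$. For $u\in\F_q$ consider the word
$\omega^u:=(\psi(au))_{a\in\F_q}$. Any two of these words agree in exactly a $1/m$ fraction of positions.

Represent a word $\omega\in\Sigma^q$ by the real vector whose entry $(a,\sigma)$ is $(1-1/m)/\sqrt q$ if
$\omega_a=\sigma$ and $-1/(m\sqrt q)$ otherwise. The inner product of two such vectors is the fraction
of agreements minus $1/m$. So the vectors of the $\omega^u$ are orthogonal, and all vectors have norm at
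most $1$. Given a word of length $q^2$, let $\alpha_{x,u}$ be the inner product of its part in the
positions $(x,\cdot)$ with $\omega^u$. By Bessel's inequality $\sum_u\alpha_{x,u}^2\leq1$. Hence the
number $M$ of points $(x,u)$ with $\alpha_{x,u}\geq\eta/2$ is at most $4q/\eta^2$.

If $E(y)$ agrees with the given word in more than $(1/m+\eta)q^2$ positions, then the average of
$\alpha_{x,p_y(x)}$ over $x$ exceeds $\eta$. The graph of $p_y$ then contains more than
$\eta q/2\geq\sqrt{vM}$ of these points, and the algorithm of \cite{GS} finds it.
\epr

To bring the exponent close to $1$ we take a derandomized product, in the spirit of Zuckerman's work
on maximum clique \cite{Zuc}. The tool is the explicit somewhere condenser with a constant number of
outputs from \cite{BKSSW,Zuc}, of which we need only the following weak form.

\begin{lemma}[\cite{BKSSW,Zuc}]\label{condenser}
For every $0<\epsilon<1$ there is a constant $L$ such that, for all large $\nu$, there are polynomial time
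computable maps $g_1,\dots,g_L:\{0,1\}^\nu\to\{0,1\}^\lambda$ with $\lambda=\Omega(\nu)$ and the following
property. Every $Z\subseteq\{0,1\}^\nu$ with $|Z|\geq2^{\epsilon\nu}$ has $|g_j(Z)|\geq2^{0.99\lambda}$
for some $j$.
\end{lemma}

\begin{theorem}\label{np}
For every $\epsilon>0$, each of the following is NP-hard for some class of succinctly described
independence systems that admits linear optimization in time polynomial in $d$ and in the lengths of the
description and the weight vector.
\begin{enumerate}
\item Approximating CIS with ratio $d^{-1/4+\epsilon}$ for two systems, one of them a partition matroid.
\item Approximating CIS with ratio $d^{-1+\epsilon}$ for $k$ systems, where $k$ depends only on $\epsilon$.
\end{enumerate}
\end{theorem}
\bpr
We may assume $\epsilon<1/4$. We reduce from the satisfiability of a formula $\varphi$ in $v$ variables.

For Part 1, let $q$ be the smallest power of two with $q^{2\epsilon}>3\sqrt v$. Let
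$E(y):=(p_y(x))_{x\in\F_q}$, so that $\ell=m=q$ and $d=q^2$. Let $\tau:=\lceil\sqrt{vq}\,\rceil\leq q$, and
let $\chi$ give each block its own color. By \cite{GS} the code is $\tau$-decodable, so
Lemma \ref{implement} applies to $S_1:=S(\varphi,\chi)$. Let $S_2$ consist of the sets with at most one
element in each block. If $y$ satisfies $\varphi$, then $G_y$ is a common independent set of size $q$.
If $\varphi$ is unsatisfiable, then every common independent set has size at most
$\tau+1\leq3\sqrt{vq}<d^{-1/4+\epsilon}q$.

For Part 2 we obtain the ratio $d^{-1+4\epsilon}$, which suffices as $\epsilon$ is arbitrary. Apply
Lemma \ref{condenser} with $\nu=O(\log(2v))$ large enough for the estimates below. Taking
$Z=\{0,1\}^\nu$ shows that $\lambda\leq2\nu$. Drop at most nine output bits, so that $10$ divides
$\lambda$, and identify $\{0,1\}^\lambda$ with $[\ell]$, where $\ell:=2^\lambda$. The conclusion of
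the lemma still gives $|g_j(Z)|\geq\ell^{0.95}$. Put
$$q:=\ell^{1/2},\qquad\tau:=\ell^{0.9},\qquad\eta:=\tfrac12\ell^{-0.1},\qquad
m:=2^{\lceil\epsilon\lambda/(2L)\rceil},\qquad h:=\lceil2L/\epsilon\rceil\ .$$
Then $2\leq m\leq q$, $m^h\geq\ell$ and $m^L\leq2^{\epsilon\nu+L}$. By the choice of $\nu$ we may assume
that $\eta^4q=\ell^{0.1}/16\geq16v$, that $h\tau+1<\ell^{0.95}$, and that $\epsilon\nu\geq2L$. Let $E$ be the
code of Lemma \ref{code}. Since $\tau+(\ell-\tau)/m\geq(1/m+\eta)\ell$, Lemma \ref{implement} applies to it.

Let $\chi_1,\dots,\chi_h:[\ell]\to[m]$ be the colorings given by the digits in base $m$, so that a block is
determined by its $h$ colors. The ground set is $\{0,1\}^\nu\times\Sigma^L$, of size
$d\leq2^{(1+\epsilon)\nu+L}$. For $j\in[L]$ define $\rho_j(z,u_1,\dots,u_L):=(g_j(z),u_j)$. We use the
$k:=hL$ independence systems
$$S_{j,t}\ :=\ \{X\ :\ \rho_j(X)\in S(\varphi,\chi_t)\}\ ,\qquad j\in[L],\ t\in[h]\ .$$
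To optimize over $S_{j,t}$, add up the positive weights in each fiber of $\rho_j$, optimize over
$S(\varphi,\chi_t)$, and return the elements of positive weight in the preimage of the answer.

If $y$ satisfies $\varphi$, consider the set of all $(z,E(y)_{g_1(z)},\dots,E(y)_{g_L(z)})$ with
$z\in\{0,1\}^\nu$. Each $\rho_j$ maps it into $G_y$, so it is a common independent set of size $2^\nu$.

Now let $\varphi$ be unsatisfiable. Let $X$ be a common independent set, and let $Z$ be its projection to
$\{0,1\}^\nu$. Fix $j$. For each $t$, all but at most $\tau$ members of $g_j(Z)$ have the same color under
$\chi_t$. After removing these exceptions for all $t$, at most one member remains. So
$|g_j(Z)|\leq h\tau+1<\ell^{0.95}$ for every $j$, and therefore $|Z|<2^{\epsilon\nu}$. It follows that
$$|X|\ <\ 2^{2\epsilon\nu+L}\ \leq\ 2^{3\epsilon\nu-L}\ \leq\ d^{-1+4\epsilon}\,2^\nu\ .$$
In both parts $d$ is polynomial in $v$, so an algorithm with the stated ratio decides satisfiability.
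\epr

\section{Remarks}\label{remarks}

The polynomial loss requires both several types and nonconcave profits. For one type there is the
logarithmic ratio of \cite{KLMO}. If the rows of $c$ are nonincreasing, then the $f_i$ are concave, and
\eqref{general} is the maximization of a monotone submodular function over a partition matroid. Letting the
players choose greedily in turn, with one oracle call each, then gives the ratio $1/2$ for every $k$ by
\cite{FNW}.

When $k$ grows with $d$, our bounds still agree up to a power of $\log d$. For $k\leq\log d$,
Theorem \ref{exponential} shows that $d^{O(1)}$ calls give the ratio $O(d^{-(1-1/k)}\log^2d)$ at best.
For larger $k$, add copies of the system $\{0,1\}^d$ to an instance with $\lfloor\log d\rfloor$ systems. This
gives the bound $O(\log^2d/d)$, while the candidates of the first kind attain $1/d$.

Finally, the exact exponent for systems with polynomial time linear optimization remains open. For $k=2$
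it lies between $1/4$ and $1/2$ if P$\,\neq\,$NP, by Theorems \ref{np} and \ref{upper}. Is the ratio
$d^{-(1-1/k)+\epsilon}$ NP-hard to attain for every fixed $k\geq2$?

\end{document}
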